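# Strongly Adaptive Contextual Bandits in a Smoothed Non-stationary Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm in a changing environment should do as well in each stationary period as an oracle that restarts at every change. Wu, Iyer and Wang designed dLinUCB with this goal, but in the worst case no algorithm can reach it. We show that a little randomness in the changes removes the obstruction. Suppose that after a change the mean reward of each arm has density $O(\varphi)$. For $d$-dimensional linear contextual bandits with arbitrary pre-specified arm pools, we give an algorithm whose expected regret is $\tilde O((d+\varphi d^{1/4})\sqrt n)$ on **every** change-free interval of length $n$. It observes one reward per round and knows neither $\varphi$ nor the number of changes. It needs no lower bound on their size or spacing. We prove that this rate is optimal up to logarithmic factors, and that no such guarantee exists if the pools react to past rewards. A second algorithm extends the principle to arbitrary base learners, including those for episodic reinforcement learning.

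## 1 INTRODUCTION

Contextual bandits learn a user's preferences from feedback on the items they recommend. When preferences change abruptly, the natural benchmark is an oracle that is told of each change and starts afresh. With $d$-dimensional linear rewards, it loses $\tilde O(d\sqrt S)$ in a period of length $S$.

Wu, Iyer and Wang [25] proposed to imitate this oracle by letting a master monitor the "badness" of slave models, measured by their prediction errors on the arms being played. Their analysis charges each period separately. A guarantee of this kind says much more than a bound on total regret. If the periods are sessions of different users, an optimal total bound over $T$ rounds still allows a session of length $\sqrt T$ to be lost completely.

A $\tilde O(\sqrt n)$ guarantee on all intervals of every length $n$ is called *strongly adaptive*, and with bandit feedback it is impossible in the worst case [5]. A good algorithm leaves a bad arm unplayed for long stretches, and the environment can improve that arm during one of them. This argument needs the played arm to keep almost exactly its old mean. We ask what happens when the environment lacks that precision.

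We let an adversary choose the change points, the arm pools and the law of each new parameter. We require only that no arm's new mean lands within $\varepsilon$ of a prescribed value with probability above $\varphi\varepsilon$. A random offset common to all arms is enough, and it leaves every reward gap under the adversary's control. We prove the following.

1. **Strong adaptivity.** One algorithm has expected regret $\tilde O\big((d+\varphi d^{1/4})\sqrt{(\Gamma+1)n}\big)$ on every interval with $n$ rounds and $\Gamma$ changes (Theorem 2).
2. **Optimality.** The coefficient $d+\varphi d^{1/4}$ is tight up to logarithms. The oracle's rate is therefore attainable on every period exactly when $\varphi=\tilde O(d^{3/4})$. Without smoothing, or with reactive pools, linear regret on some long interval is unavoidable (Theorem 4 and Corollary 1).
3. **Arbitrary slave models.** When contexts are i.i.d. within periods, any stationary algorithm can be used. Its regret in each single round is then controlled by the time since the last change (Theorem 3).

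Arbitrary pools are the main difficulty. A change may coincide with the arrival of a new good arm, which has no past rewards to compare with. Such a change is invisible however random it is. There can be about $d$ such moments, and relearning after each would cost $d^{3/2}\sqrt n$. We test the old estimate at these moments and pool the evidence across them, which brings the cost down to $d\sqrt n$.

## 2 RELATED WORK

Most work on non-stationary bandits bounds regret summed over the horizon. Optimal bounds without knowledge of the number of changes were obtained for finitely many arms [2], for i.i.d. contexts [3], and by a black-box reduction [24]. Linear and generalized linear rewards with changing pools are treated in [4, 6, 10, 16]. The detection framework of [9] uses forced exploration and assumptions on the changes.

For intervals, Daniely, Gonen and Shalev-Shwartz [5] proved that strong adaptivity is impossible with bandit feedback, by an argument related to [8]. Luo et al. [19] give interval bounds tuned to a chosen length. Lu et al. [18] obtain strong adaptivity for finitely many arms by observing a second arm for free in every round. We keep ordinary bandit feedback.

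Closest in spirit are methods that detect changes without forced exploration. The analysis in [25] assumes that a fraction $\rho$ of the arms moves by a fixed amount. The tuning condition in its late-detection lemma can be met only when $\rho(1-\rho)=O(1/S_{\min})$, where $S_{\min}$ is the shortest period. Theorem 4(a) shows that $\rho=1/2$ cannot support a per-period guarantee. Mukherjee and Maillard [21] and Komiyama, Fouché and Honda [13] bound total regret for a fixed finite arm set when all arms change together and detectably. Mellor and Shapiro [20] study means redrawn from a prior, without regret bounds. To our knowledge, no earlier result gives strongly adaptive regret for linear contextual bandits with ordinary feedback.

Our model follows smoothed analysis [22]. Kannan et al. [12] perturb the contexts, whereas we perturb only the changes. We borrow four tools:

- infrequent updates of a ridge estimate [1];
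- a randomized confidence radius [23];
- the splitting of a Gaussian observation into independent copies [17];
- the fact that testing a $d$-dimensional signal needs energy $\sqrt d$ rather than $d$ [11], a gap also exploited for model selection in [7].

## 3 METHODOLOGY

We first state the model, then describe the algorithm and analyze its regret.

### 3.1 Problem Setting and Formulation

In round $t=1,\dots,T$, with $T\ge2$, the learner sees a nonempty compact pool $\mathcal A_t$ in the unit ball of $\mathbb R^d$. It plays $x_t\in\mathcal A_t$ and observes
$$r_t=x_t^\top\theta_t+\eta_t,\qquad \|\theta_t\|\le1 .$$
As in [25], the noise is independent Gaussian with known variance. We take $\eta_t\sim N(0,1)$; a smaller variance reduces to this case by adding noise.

The parameter is constant between change points, and $\theta_1$ is arbitrary. Pools and change points are fixed in advance but unknown to the learner. The regret on an interval $\mathcal I$ is
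$$\mathbf R(\mathcal I)=\sum_{t\in\mathcal I}\Big(\max_{x\in\mathcal A_t}x^\top\theta_t-x_t^\top\theta_t\Big).$$

**Assumption 1 (smoothed changes).** At each change point $\nu$, the new parameter is drawn from a law that may depend on the whole past. For every arm $x$ that can appear in a pool, every $c\in\mathbb R$ and every $\varepsilon>0$,
$$\mathbb P\big(|x^\top\theta_\nu-c|\le\varepsilon\ \big|\ \text{past}\big)\le\varphi\varepsilon .$$

**Remark 1.** Suppose every arm has a bias feature equal to $1/2$. Let the adversary choose the new parameter, and perturb only its bias coordinate, uniformly on $[-s,s]$. Then $\varphi=2/s$. If instead the arms have unit norm and the parameter is redrawn uniformly from the unit ball, then $\varphi=O(\sqrt d)$.

### 3.2 Audited Linear UCB

Set
$$\ell=4\ln(2T),\qquad h=\sqrt{\ell(d+\ell)},\qquad \kappa=\sqrt{1+\ln(650h)} .$$
Note that $h\ge\ell>5$ and $h^2\ge d\ell$. A *window* $J$ is a set of consecutive rounds. The rows of $X_J$ are the arms played in $J$, and $W_J=X_J^\top X_J$. We write $\|x\|_A^2=x^\top Ax$.

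**Slave models.** Time is divided into epochs, and each epoch into the lifetimes of successive slave models. A model born in round $a$ receives
$$V=\mathbf I+\sum x_sx_s^\top,\qquad \hat\theta=V^{-1}\sum r_sx_s,$$
where the sums run over the earlier rounds of its epoch. These stay frozen during its lifetime. In round $t$ its width is given by
$$w_t(x)^2=h^2\|x\|^2_{V^{-1}}+\|x\|^2_{(W_{[a,t)}+h^{-2}\mathbf I)^{-1}}.\tag{1}$$
The first term measures uncertainty in the inherited estimate. The second is large in directions that this model has not yet checked.

**Badness.** Suppose the parameter equals $\theta$ on a window $J$ in the model's lifetime, and put $\delta=\theta-\hat\theta$. For $A\succ0$ define
$$B(A,J)=\min_{u+v=\delta}\big\{\|u\|_A^2+\|v\|_{W_J}^2\big\}.\tag{2}$$
This is nondecreasing in both $A$ and $J$. Solving the ridge problem in $u$ gives
$$B(A,J)=(X_J\delta)^\top Q\,(X_J\delta),\qquad Q=P_J(\mathbf I+X_JA^{-1}X_J^\top)^{-1},$$
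where $P_J$ projects onto the column space of $X_J$. The two factors of $Q$ commute, so $0\preceq Q\preceq\mathbf I$ and $\operatorname{rank}Q\le d$.

The learner draws independent $g_t\sim N(0,1)$ and forms two residuals $y_t^\pm=r_t\pm g_t-x_t^\top\hat\theta$. Their noises $\eta_t^\pm=\eta_t\pm g_t$ are independent $N(0,2)$ variables. It estimates (2) by
$$\hat B^\pm(A,J)=(y_J^\pm)^\top Q\,y_J^\pm-2\operatorname{tr}Q .$$
The plus copy decides when a model retires. The minus copy audits it afterwards, so the audit is not biased by the retirement time.

**Algorithm 1: Audited LinUCB.** Start an epoch with no data and create its first model. In round $t$, let the active model be the $k$-th of its epoch, born in round $a$.

1. Draw $U_t$ uniformly on $(0,1)$ and set $Z_t=\min\{1/U_t,\,650h\}^{1/2}$.
2. Play $x_t\in\arg\max_{x\in\mathcal A_t}\{x^\top\hat\theta+Z_tw_t(x)\}$, with a fixed rule for ties.
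3. **Retire** the model if either condition holds:
   - (R1) $\operatorname{tr}(V^{-1}W_{[a,t]})>1$;
   - (R2) $\hat B^+(V,[a',t])>90h$ for some $a'\in[a,t]$.
4. On retirement, record $n_k=t-a+1$ and $\hat D_k=\hat B^-(V/h^2,[a,t])$. Update the epoch's ridge estimate. **Restart**, discarding all data and beginning a new epoch, if any condition holds:
   - (S1) $\sum_{j=i}^k\sqrt{n_j}\,\hat D_j>19h\big(\sum_{j=i}^kn_j\big)^{1/2}$ for some $i\le k$;
   - (S2) $k>h^2$;
   - (S3) the updated estimate has norm greater than $1+h$.
5. After a retirement, create a new model for round $t+1$.

For finite pools the algorithm runs in polynomial time. Whatever the history, every model with lifetime $J$ satisfies
$$V\succeq\mathbf I,\qquad\|\hat\theta\|\le1+h,\qquad\operatorname{tr}(V^{-1}W_J)\le2.\tag{3}$$

A model's arms do not depend on the rewards it observes. Given its state in some round, the pools and the draws $U_t$ determine the arms it would play from then on if it never retired. We call these its *planned arms*.

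### 3.3 Regret Analysis

Fix a stationary period that begins in round $\nu$ and has parameter $\theta$. Regret in this period does not depend on later rounds, so we may suppose the period lasts until $T$.

Call a model *new* if it is born in round $\nu$ or later. A new model may still have inherited arbitrarily misleading data. For a retired new model $j$ with lifetime $J_j$, put $D_j=B(V_j/h^2,J_j)$. For a ridge estimate, put $\Phi=\|\theta-\hat\theta\|_V^2$.

Let $\mathbb E_t$ denote expectation given $\theta$ and everything before round $t$. Let $\gamma_t\in[0,2]$ be the $\mathbb E_t$-expected regret in round $t$, and set $q_t=\mathbb E_t\min\{1,w_t(x_t)^2\}$.

We first collect the confidence bounds. Omitted proofs are in the appendix.

**Theorem 1.** Given any history before $\nu$ and any $\theta$, the following hold on an event $\mathcal G$ of probability at least $1-T^{-2}$.

(G1) For every window $J\subseteq[\nu,T]$ inside one model's lifetime,
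$$|\hat B^+(V,J)-B(V,J)|\le\tfrac12B(V,J)+17h .$$

(G2) For every run of consecutive retired new models with total lifetime $n$,
$$\Big|\sum_j\sqrt{n_j}\,(\hat D_j-D_j)\Big|\le\tfrac12\sum_j\sqrt{n_j}\,D_j+17h\sqrt n .$$

(G3) When a new model with lifetime $J$ retires, the updated estimate has $\Phi'\le\Phi-\frac12B(V,J)+12\ell$.

(G4) For every window $J\subseteq[\nu,T]$, $\ \sum_{t\in J}q_t\le2\sum_{t\in J}\min\{1,w_t(x_t)^2\}+2\ell$.

(G5) In every epoch that begins in round $\nu$ or later, all ridge estimates have $\Phi\le h^2$.

Our main result follows.

**Theorem 2.** There is an absolute constant $C$ such that, under Assumption 1, Algorithm 1 satisfies
$$\mathbb E\,\mathbf R(\mathcal I)\le C\big(\kappa h^2+\varphi\sqrt h\big)\sqrt{(\Gamma+1)|\mathcal I|}=\tilde O\Big((d+\varphi d^{1/4})\sqrt{(\Gamma+1)|\mathcal I|}\Big)$$
for every interval $\mathcal I$ on which the parameter changes $\Gamma$ times.

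*Proof.* By Cauchy–Schwarz it suffices to treat an interval of length $n$ inside the period beginning at $\nu$. We have $\mathbb E\,\mathbf R(\mathcal I)=\mathbb E\sum_{t\in\mathcal I}\gamma_t$, and the complement of $\mathcal G$ contributes at most $1$. We use Lemmas 1–3, stated below.

**Step 1: the model that straddles the change.** At most one model born before $\nu$ is active in the period. By Lemma 2, its contribution on $\mathcal G$ is at most
$$2+2\sum_{m=1}^n59\varphi\sqrt{h/m}\le2+236\,\varphi\sqrt{hn}.$$

**Step 2: the first and last new models.** Work on $\mathcal G$. By Lemma 1, at most two epochs meet the period. Fix one, and list its new models whose lifetimes meet $\mathcal I$. By Lemma 3, the first and the last each contribute at most
$$3h\sqrt n\,(1284h+16+\kappa).$$

**Step 3: the models in between.** Suppose the remaining models have indices $i,\dots,k$. Their lifetimes lie in $\mathcal I$, so $\sum_j n_j\le n$. The epoch continued after model $k$ retired, so (S1) and (S2) were both false at that time. Hence
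$$\sum_j\sqrt{n_j}\,\hat D_j\le19h\sqrt n,\qquad\sum_j\sqrt{n_j}\le h\sqrt n .$$
With (G2), the first inequality gives $\sum_j\sqrt{n_j}\,D_j\le72h\sqrt n$. By Lemma 3, these models contribute at most
$$3h\sum_j\sqrt{n_j}\,(6D_j+16+\kappa)\le3(448+\kappa)h^2\sqrt n .$$

Adding Step 1 to twice Steps 2 and 3 proves the theorem. ∎

**Lemma 1 (no early restart).** On $\mathcal G$, an epoch that begins in round $\nu$ or later never ends.

**Lemma 2 (late retirement).** Under Assumption 1, for each $m\ge1$,
$$\mathbb P\big(\mathcal G\text{ holds and a model born before }\nu\text{ is active in round }\nu+m\big)\le59\varphi\sqrt{h/m}.$$

**Lemma 3 (regret is linear in badness).** On $\mathcal G$, every window $J$ in the lifetime of a new model satisfies
$$\sum_{t\in J}\gamma_t\le3h\sqrt{|J|}\,(6D+16+\kappa)$$
with $D=214h$. For a retired new model $j$, this also holds with $D=D_j$.

**Remark 2 (why the dimension dependence is optimal).** One audit measures $D_j$ only to within about $\sqrt d$. Using that bound for each of about $d$ models would give $d^{3/2}\sqrt n$. The heavy tail $\mathbb P(Z_t>z)=z^{-2}$ makes regret linear in $D_j$ while keeping $\mathbb EZ_t^2$ logarithmic. The audits are unbiased, so their errors cancel in the very sum that controls regret.

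**Remark 3 (role of smoothing).** Only Step 1 uses Assumption 1. For an arbitrary change, the expected regret is $O(\kappa h^2\sqrt n)$ plus twice the expected number of rounds of $\mathcal I$ in which the straddling model is active.

### 3.4 General Slave Models

It is suggested in [25] that monitoring should work with slave models other than LinUCB. Under smoothing, any base algorithm works if the contexts are themselves stationary within each period.

In each round the learner now chooses a policy $\pi$. The current environment $M$ returns side observations and a reward, drawn afresh from a law determined by $(M,\pi)$. The reward is 1-sub-Gaussian about its mean $v_M(\pi)\in[-1,1]$. After rescaling, this covers fixed arm sets, i.i.d. contexts and episodic reinforcement learning.

Assumption 1 is imposed on $v_{M_\nu}(\pi)$ for each $\pi$; a random common reward offset again suffices. The base algorithm, run with horizon $L$ in any fixed environment, has expected regret at most $R_0(L)$. We assume that $R_0\ge1$ is nondecreasing and that $R_0(L)/L$ is nonincreasing on $[1,\infty)$.

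**Algorithm 2.** An epoch has stages $k=0,1,\dots$, and stage $k$ consists of $2^{k+1}$ cycles of four rounds. The policies $\pi_{-3},\pi_{-2},\pi_{-1}$ are arbitrary.

1. The first three rounds of each cycle play $\pi_{k-1},\pi_{k-2},\pi_{k-3}$. The rewards collected from $\pi_j$ in these rounds form *stream* $j$.
2. Choose one of the first $2^k$ cycles uniformly. Starting there, run a fresh base algorithm in the fourth rounds of $2^k$ consecutive cycles. In the other fourth rounds play $\pi_{k-1}$.
3. Let $\pi_k$ be the policy played at a uniformly random step of that run.
4. Restart as soon as two blocks of $p$ consecutive rewards in one stream, for any $p$, have averages more than $2\sqrt{2\ell/p}$ apart.

Following one policy across several stages resembles the monitoring of arms in [13].

**Theorem 3.** If rounds $\nu,\dots,\nu+m$ lie in a period beginning at $\nu$, with $m\ge1$, then the expected regret of Algorithm 2 in round $\nu+m$ is
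$$O\Big(R_0(m)/m+\varphi\sqrt{\ell/m}\Big).$$
In particular, $R_0(L)=C_0\sqrt L$ gives expected regret $O\big((C_0+\varphi\sqrt\ell)\sqrt{(\Gamma+1)|\mathcal I|}\big)$ on every interval $\mathcal I$ with $\Gamma$ changes.

## 4 EVALUATIONS

We evaluate Theorem 2 against lower bounds and report no experiments.

**Theorem 4.** Let $n\le T/4$. In each setting below there is a stationary instance with two-arm pools that has the following property. If an algorithm's expected regret on it is at most $T/(32n)$, then one change can be inserted so that its expected regret in the next $n$ rounds is at least:

(a) $n/8$, if the change need not be smoothed, even though half of the arms move by $1$;

(b) $n/8$, if the pools may depend on past rewards, even though $d=3$ and Assumption 1 holds with $\varphi=8$;

(c) $\frac1{16}\min\{n,\ \varphi(d-1)^{1/4}\sqrt n\}$, in the setting of Section 3.1, if $d\ge2$, $\varphi\ge8\sqrt{d-1}$ and $n\ge d-1$.

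Part (a) is the known obstruction [5, 8], included for comparison. Parts (b) and (c) build on it.

*Proof.* Use the standard basis $e_0,\dots,e_k$, where $k=d-1$. The stationary parameter is $-e_0/2$, and the pool in round $t$ is $\{e_0,f_t\}$ with $f_t\perp e_0$. Each play of $e_0$ costs $1/2$, so the expected number of such plays is at most $T/(16n)$.

Split time into blocks of length $n$. At least $T/(2n)$ full blocks follow the first. In one of them, $e_0$ is played with probability at most $1/8$. Insert the change at the start of that block.

Consider the $n$ rewards obtained by playing $f_t$ throughout the block. Without the change they are i.i.d. $N(0,1)$. Suppose their law after the change is within total variation $1/4$ of this. The algorithm then avoids $e_0$ for the whole block with probability at least $5/8$. If $e_0$ is now better than $f_t$ by at least $1/4$, the expected regret is at least $n/8$.

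**(a)** Take $f_t=e_1$ and change to $e_0/2$. The two laws coincide.

**(b)** Let $\alpha$ and $\zeta$ be independent and uniform on $[1/2,3/4]$ and $[-1,1]$. Take
$$\theta=\alpha e_0+(\zeta e_1-e_2)/4,\qquad f_t=(e_1+u_te_2)/2 .$$
In every block, $u_t\in[-1,1]$ is the posterior mean of $\zeta$ given the block's earlier rewards, computed as if this change had occurred at the start of the block. Such self-confounding designs go back to Lai and Wei [14].

Every fixed arm of this form, and also $e_0$, has a mean that is uniform on an interval of length $1/4$. Thus $\varphi=8$. The mean of $f_t$ is $\mu=(\zeta-u_t)/8$, so the gap is at least $1/4$.

After $i$ rewards, $\mu$ has posterior mean zero and posterior variance $\sigma_i^2\le1/64$. Let $\mu'$ be an independent posterior copy. The $\chi^2$ divergence of the next reward from $N(0,1)$ is
$$\mathbb Ee^{\mu\mu'}-1\le\mathbb E[\mu\mu']+\mathbb E[\mu^2\mu'^2]=\sigma_i^4 .$$
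The average of the $i$ values $r_s+u_s/8$ estimates $\zeta/8$ with error $N(0,1/i)$. The posterior variance is at most this estimator's conditional mean squared error, so Jensen's inequality gives $\mathbb E\sigma_i^4\le3/i^2$.

By the chain rule and $\mathrm{KL}\le\chi^2$, the KL divergence of the whole block is at most
$$129\cdot2^{-12}+\sum_{i>128}3/i^2<1/8 .$$
Pinsker's inequality bounds the total variation by $1/4$, for every $n$.

**(c)** Let $f_t$ cycle through $e_1,\dots,e_k$. Change to
$$\theta=\alpha e_0+\beta\sum_{i=1}^k\xi_ie_i,$$
where $\alpha$ is as above, $\beta$ is uniform on $[0,1/\varphi]$, and the $\xi_i$ are uniform signs, all independent. Then $\|\theta\|\le1$ and the gap is at least $1/4$. Assumption 1 holds because $\beta\xi_i$ is uniform on $[-1/\varphi,1/\varphi]$ and $\varphi\ge8$.

Arm $e_i$ appears $m_i\le2n/k$ times in the block. Given $\beta$, the $\chi^2$ divergence is
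$$\prod_i\cosh(m_i\beta^2)-1\le\exp(n^2\beta^4/k)-1 .$$
If $\beta\le k^{1/4}/(2\sqrt n)$, the total variation is at most $\frac12(e^{1/16}-1)^{1/2}<1/4$. This event has probability $\min\{1,\varphi k^{1/4}/(2\sqrt n)\}$. Multiplying by $n/8$ proves the claim. ∎

**Corollary 1.** Let $d\ge2$, $\varphi\ge1$ and $T\ge8\varphi^6d^2$. Let $C^*$ be the infimum of the numbers $C'$ for which some algorithm has $\mathbb E\,\mathbf R(\mathcal I)\le C'\sqrt{|\mathcal I|}$ on all change-free intervals of all instances satisfying Assumption 1. Up to factors polylogarithmic in $T$,
$$C^*=\tilde\Theta\big(d+\varphi d^{1/4}\big).$$

*Proof.* Theorem 2 gives the upper bound. Fact 3 in the appendix gives $C^*=\Omega(d)$, which suffices when $\varphi<8\sqrt k$.

Otherwise take $n=\lceil\varphi^2\sqrt k\rceil$, so that $n\ge\max\{k,64\}$ and $n^3\le T$. If $C'\sqrt T>T/(32n)$, then $C'>\sqrt n/32\ge\varphi k^{1/4}/32$. If not, Theorem 4(c) gives $C'\ge\varphi k^{1/4}/16$. ∎

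## 5 CONCLUSIONS & FUTURE WORK

Under smoothed changes, a learner that monitors its own prediction errors can recover in every stationary period. The optimal coefficient is $d+\varphi d^{1/4}$, which matches the restart oracle for $\varphi$ up to about $d^{3/4}$. Neither smoothing nor the restriction on reactive pools can be dropped.

Our bounds hold in expectation for each fixed interval. Theorem 2 uses Gaussian noise of known variance, whereas Theorem 3 does not. It remains open whether the optimal dimension dependence holds for arbitrary pools with general sub-Gaussian noise.

## 6 APPENDIX

### 6.1 Additional Theorems

**Fact 1** ([1], Theorem 2). Suppose the parameter is fixed with $\|\theta\|\le1$, the noise is conditionally 1-sub-Gaussian, and the regularizer is $\mathbf I$. With probability at least $1-e^{-\ell}$, all ridge estimates satisfy $\|\hat\theta-\theta\|_V\le1+\sqrt{2\ell+\ln\det V}$.

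**Fact 2** ([1], Lemma 11). If $\|x_t\|\le1$ and $M_t=\lambda\mathbf I+\sum_{s<t}x_sx_s^\top$ with $\lambda>0$, then
$$\sum_{t\le n}\min\{1,\|x_t\|^2_{M_t^{-1}}\}\le2d\ln\big(1+n/(d\lambda)\big).$$

**Fact 3** ([15], Theorem 24.2). If the arm set is the unit ball, the noise is $N(0,1)$ and $T\ge d^2$, every algorithm has expected regret $\Omega(d\sqrt T)$ for some fixed $\theta$ with $\|\theta\|\le1$.

**Lemma 4.** Let $y\sim N(\mu,2\mathbf I)$, and let $0\preceq Q\preceq\mathbf I$ have rank at most $d$. Put $B=\mu^\top Q\mu$ and $\hat B=y^\top Qy-2\operatorname{tr}Q$. For $|s|\le1/8$,
$$\ln\mathbb Ee^{s(\hat B-B)}\le8s^2(d+B).$$

*Proof.* Diagonalize $Q$. Consider a coordinate with eigenvalue $\lambda_i$ and mean $\mu_i$, and put $a=2s\lambda_i\in[-1/4,1/4]$. It contributes
$$-\tfrac12\ln(1-2a)-a+\frac{a^2\mu_i^2}{1-2a}\le2a^2(1+\mu_i^2)=8s^2\lambda_i^2(1+\mu_i^2).$$
Sum over the at most $d$ nonzero eigenvalues and use $\lambda_i\le1$. ∎

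### 6.2 Proof of Theorems and Lemmas

**Proof of Theorem 1.** Put $s=\ell/(16h)$. Then
$$8s\le\tfrac12,\qquad 8sd+\ell/s\le17h.\tag{4}$$

*(G1).* Fix $J=[a,b]$ with $a\ge\nu$. Condition on $\theta$, the history before $a$, and $U_a,\dots,U_b$. The planned arms of the model active at $a$ are now fixed, and the noise in $J$ is still independent Gaussian. Apply Lemma 4 to the residuals of these arms. Markov's inequality at $\pm s$, with (4), gives (G1) for the planned arms, except with probability $2e^{-\ell}$. If $J$ lies in the model's lifetime, the planned and actual arms agree.

*(G2).* Fix $a\ge\nu$ and $n$, and enumerate the models born in round $a$ or later. Put $\omega_j=\sqrt{n_j/n}$ if model $j$ retires by round $a+n-1$, and $\omega_j=0$ otherwise. Then $\sum_j\omega_j^2\le1$.

For each model, first reveal everything before its birth. Then reveal $(U_t,\eta_t^+)$ round by round until it retires. This determines its lifetime, its arms, $\omega_j$ and $D_j$, because neither arm selection nor retirement uses $\eta^-$. The variables $\eta_t^-$ in its lifetime are still i.i.d. $N(0,2)$. By Lemma 4, for either sign, the partial products of
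$$\exp\big(\pm s\omega_j(\hat D_j-D_j)-8s^2\omega_j^2(d+D_j)\big)$$
form a supermartingale. Except with probability $2e^{-\ell}$, it follows that
$$\Big|\sum_j\omega_j(\hat D_j-D_j)\Big|\le8s\Big(d+\sum_j\omega_jD_j\Big)+\frac\ell s .$$
Apply (4). Every run in (G2) arises from some pair $(a,n)$.

*(G3).* Fix $J$ and condition as for (G1), for a model born at the start of $J$. By (3), we need only consider planned arms with $\operatorname{tr}(V^{-1}W_J)\le2$. Write $V'=V+W_J$ and $B=B(V,J)$.

The updated error is $V'^{-1}(V\delta-X_J^\top\eta_J)$. The minimizer in (2) is $v=V'^{-1}V\delta$, and $B=\Phi-\delta^\top VV'^{-1}V\delta$. Therefore
$$\Phi'=\Phi-B-2(X_Jv)^\top\eta_J+\eta_J^\top M\eta_J,\qquad M=X_JV'^{-1}X_J^\top .$$

The linear term is Gaussian with variance $4\|v\|_{W_J}^2\le4B$. Except with probability $e^{-\ell}$, it is at most $2\sqrt{2\ell B}\le B/2+4\ell$.

Also $0\preceq M\preceq\mathbf I$ and $\operatorname{tr}M\le2$, so $\mathbb E\exp(\eta_J^\top M\eta_J/4)\le e^{\operatorname{tr}M/2}\le e$. Except with probability $e^{-\ell}$, the quadratic term is at most $4\ell+4\le8\ell$.

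*(G4).* A variable $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Hence $\exp\sum_t\big(q_t/2-\min\{1,w_t(x_t)^2\}\big)$ is a supermartingale. Each window fails with probability at most $e^{-\ell}$.

*(G5).* Apply Fact 1 from each possible starting round. Since $\ln\det V\le d\ln(1+T)\le d\ell/4$, it gives $\Phi\le2+4\ell+d\ell/2\le h^2$.

A union bound gives total failure probability at most $8T^2e^{-\ell}\le T^{-2}$. ∎

**Proof of Lemma 1.** Consider the $k$-th retirement in such an epoch. By (G5), the updated estimate has norm at most $1+\sqrt\Phi\le1+h$, so (S3) is false.

A retirement under (R1) more than doubles $\det V$, because $\det(\mathbf I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$. There are therefore at most $d\ell/2$ of these.

At a retirement under (R2), (G1) and monotonicity give $B(V,J)\ge\frac23\cdot73h\ge48\ell$ for the whole lifetime $J$. By (G3), $\Phi$ then falls by at least $12\ell$. Any other retirement raises it by at most $12\ell$. Initially $\Phi=\|\theta\|^2\le1$, and $\Phi$ is never negative. So retirements under (R2) do not outnumber the others. Thus $k\le d\ell\le h^2$, and (S2) is false.

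Finally, taking $v=0$ in (2) gives $D_j\le\Phi_j/h^2\le1$. For a run of at most $h^2$ models with total lifetime $n$, (G2) yields
$$\sum_j\sqrt{n_j}\,\hat D_j\le\tfrac32h\sqrt n+17h\sqrt n<19h\sqrt n .$$
So (S1) is false. ∎

**Proof of Lemma 2.** Let $J=[\nu,\nu+m-1]$. On the event in question, the model did not retire at the end of $J$. Since (R1) was false, $W_J\preceq V$, and (2) gives $B(V,J)\ge\frac12\|\delta\|_{W_J}^2$. Since (R2) was false, (G1) gives $B(V,J)\le214h$. The planned arms $\tilde x_t$ therefore satisfy
$$\sum_{t\in J}(\tilde x_t^\top\theta-\tilde x_t^\top\hat\theta)^2\le428h .$$
At least $m/2$ of these terms are at most $856h/m$.

Condition on the history before $\nu$ and on the draws $U_t$. This fixes $\hat\theta$ and the planned arms, and the law of $\theta$ still satisfies Assumption 1. The expected number of such small terms is at most $m\varphi\sqrt{856h/m}$. By Markov's inequality, the probability that there are at least $m/2$ is at most $2\varphi\sqrt{856h/m}\le59\varphi\sqrt{h/m}$. ∎

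**Proof of Lemma 3.** Let the model be born in round $a\ge\nu$ and be active in round $t$. Put $D(t)=B(V/h^2,[a,t))$. If $t=a$, then $D(t)=0$. Otherwise the model survived round $t-1$, so (G1) gives $D(t)\le B(V,[a,t))\le214h$. For a retired model $j$, monotonicity also gives $D(t)\le D_j$.

Set $z_0^2=3D(t)+8$, so that $8\le z_0^2<650h$. We bound $\gamma_t$ for any history in which this inequality holds.

*A valid radius.* Let $u+v=\delta$ attain the minimum defining $D(t)$. By (3), $\|u\|^2\le h^2D(t)$ and $\|\delta\|\le2h$. Hence $h^{-2}\|v\|^2\le8+2D(t)$. By Cauchy–Schwarz and (1), every $x$ satisfies
$$|x^\top\delta|\le w_t(x)\Big(\|u\|^2_{V/h^2}+\|v\|^2_{W_{[a,t)}}+h^{-2}\|v\|^2\Big)^{1/2}\le z_0w_t(x).$$

*One round.* Let $x(z)$ be the arm chosen with radius $z$, and put $b(z)=w_t(x(z))$. Adding the optimality inequalities for two radii shows that $b$ is nondecreasing. For an optimal arm $x^*$ and any $z\ge0$,
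$$\begin{aligned}
x^{*\top}\theta&\le x(z_0)^\top\hat\theta+z_0b(z_0)\\
&\le x(z)^\top\hat\theta+zb(z)+z_0b(z_0)\\
&\le x(z)^\top\theta+(z+z_0)b(z)+z_0b(z_0).
\end{aligned}$$
The regret is at most $2\le z_0$, so the resulting regret bound remains valid with $\bar b=\min\{1,b\}$ in place of $b$.

Since $\mathbb P(Z_t>z_0)=z_0^{-2}$, monotonicity gives $q_t\ge\bar b(z_0)^2/z_0^2$. Also $\mathbb EZ_t^2=\kappa^2$. By Cauchy–Schwarz,
$$\gamma_t\le(\kappa+z_0+z_0^2)\sqrt{q_t}\le(6D(t)+16+\kappa)\sqrt{q_t}.\tag{5}$$

*Summation.* We have $1+h^2T/d\le1+\ell(1+\ell)T\le16T^4=e^\ell$. By (3) and Fact 2, the sum of $\min\{1,w_t(x_t)^2\}$ over the lifetime is at most $2h^2+2d\ell\le4h^2$. By (G4), $\sum_{t\in J}q_t\le8h^2+2\ell\le9h^2$. Summing (5) and applying Cauchy–Schwarz proves the lemma. ∎

**Proof of Theorem 3.** Since $R_0\ge1$, we may assume $m\ge256$. We may also extend the period indefinitely for the analysis. Except with probability $2T^2e^{-\ell}\le T^{-2}$, every block of $p$ stream rewards collected in $[\nu,T]$ has average within $\sqrt{2\ell/p}$ of its policy's value. Call this event $\mathcal H$.

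Let $k$ be the stage in progress in round $\nu$. Let $\tau$ be the first round, from $\nu$ on, in which either a new epoch begins or the current epoch enters stage $k+4$. From $\tau$ on, the active streams contain only rewards from the period. The active policies with nonnegative index come from base runs inside the period. On $\mathcal H$ there is therefore no restart after $\tau$.

*The case $\tau\le\nu+m/2$.* Without a further restart, round $\nu+m$ lies in a stage $i$ with $2^{i+4}>m/2$. In particular $i\ge3$.

Consider an epoch with restarts disabled. A policy $\pi_j$ learned inside the period has expected regret at most $R_0(2^j)/2^j$. For $j\ge i-3$, this is at most $256R_0(m)/m$. A given fourth round of stage $i$ is any particular step of the base run with probability at most $2^{-i}$. The base run therefore adds at most $R_0(2^i)/2^i$.

On $\mathcal H$, the actual run agrees at round $\nu+m$ with one of two such continuations. One continues the epoch active at $\nu$, and is needed only if its stage $k+4$ is scheduled to begin by $\nu+m/2$. The other continues the first new epoch, and is needed only if that epoch begins by $\nu+m/2$. Each condition is determined when its continuation starts. Regret is nonnegative, so adding the two expectations bounds this case by $O(R_0(m)/m)$.

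*The case $\tau>\nu+m/2$.* Stages $k,\dots,k+3$ last fewer than $2^{k+7}$ rounds in total, so $2^k>m/256$ and $k\ge1$. Put $p=\lfloor m/256\rfloor$.

Stream $k-2$ received $2^k\ge p$ rewards in stage $k-1$. Let $c$ be the average of the first $p$. Both $c$ and $\pi_{k-2}$ are determined before $\nu$. The stream continues through stage $k+1$, and it receives $p$ further rewards within $5p<m/2$ rounds of $\nu$. No restart occurred, so on $\mathcal H$,
$$|v_{M_\nu}(\pi_{k-2})-c|\le3\sqrt{2\ell/p}.$$
By Assumption 1, this has probability at most $3\varphi\sqrt{2\ell/p}=O(\varphi\sqrt{\ell/m})$.

The regret in one round is at most $2$, so the two cases give the per-round bound. Summing over rounds within each period and applying Cauchy–Schwarz across periods gives the interval bound. ∎
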